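\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\PhiG}{\Phi_{\mathrm{G}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{The KP Equation for Finite-Time KPZ:\\
A Classification for L\'evy and Deterministic Initial Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The anti-derivative of the Baik--Rains distribution is a tau function of the
Kadomtsev--Petviashvili (KP) equation. It is also the large time limit of a
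Bessel transform of the stationary KPZ equation. We ask how far the initial data
and the transform can be varied at finite time, that is, when
$\E\,\Phi(r-h(t,x)-t/12)$ solves KP in Hirota's form. Here $\Phi$ is any positive
smooth function with suitable exponential bounds. Among two-sided L\'evy initial
data with all exponential moments, this happens exactly for Brownian motion of
the stationary diffusivity, with any drifts, and $\Phi$ must be a specific Bessel
function. Among deterministic initial data it happens exactly for the narrow
wedge with the Laplace transform, in contrast with the KPZ fixed point. For
general random data with two moments, KP for the Laplace transform forces an
identity between the mean and the covariance of the data, and a sharp lower bound
on the second moment of the total mass.
\end{abstract}

\section{Introduction}

Exact descriptions of the Kardar--Parisi--Zhang equation
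\[
\partial_t h=\tfrac14(\partial_xh)^2+\tfrac14\partial_x^2h+\xi ,
\]
where $\xi$ is space-time white noise, are tied to the choice of initial data. As
usual we set $h=\log Z$, where $Z$ is the It\^o solution of
\[
\partial_tZ=\tfrac14\partial_x^2Z+\xi Z,\qquad Z(0,\cdot)=Z_0 .
\]
Throughout, $Z_0$ is a nonzero positive measure, possibly random but independent
of $\xi$, with $\int e^{-ay^2}Z_0(dy)<\infty$ for every $a>0$. This is exactly
the class of data that do not blow up \cite{AJRS22}. We write $B$ for a two-sided
Brownian motion with $B(0)=0$ and $\Var B(x)=2|x|$, which is the stationary
diffusivity.

The large time limit of $h$ is the KPZ fixed point. Quastel and Remenik
\cite{QR22} proved that if $F(t,x,r)$ is its one-point distribution function, for
any deterministic initial profile in its state space, then
$\phi=\partial_r^2\log F$ solves
\begin{equation}\label{kp}
\partial_t\phi+\phi\,\partial_r\phi+\tfrac1{12}\partial_r^3\phi
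+\tfrac14\partial_r^{-1}\partial_x^2\phi=0 .
\end{equation}
A characterization of $F$ by this equation was given recently in \cite{QRo26}.
Equation \eqref{kp} also appears at finite time, with $F$ replaced by a
generating function
\begin{equation}\label{G}
G(t,x,r)=\E\,\Phi\big(r-h(t,x)-\tfrac t{12}\big).
\end{equation}
We recall the basic examples, then give the definitions and state our results.

\begin{example}\label{ex1}
\textbf{Narrow wedge and half-Brownian data} \cite{QR22}: Let
$\PhiG(r)=\exp(-e^{-r})$, so that $G$ is the Laplace transform of $Z(t,x)$. If
$Z_0=\delta_0$, or if $Z_0=e^{B(x)+2wx}\mathbf 1_{x>0}\,dx$ with $w\in\R$, then
$\partial_r^2\log G$ solves \eqref{kp}. The proof uses the Fredholm determinants
of \cite{ACQ11,BCF14}, and it also covers the spiked data of \cite{BCF14}.
\end{example}

\begin{example}\label{ex2}
\textbf{Two-sided Brownian data} \cite{LD20,QR22}: Let $Z_0=e^{h_0(x)}dx$ with
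\begin{equation}\label{bm}
h_0(x)=B(x)+2w_-x\,\mathbf 1_{x<0}+2w_+x\,\mathbf 1_{x\ge0},
\end{equation}
and let
\begin{equation}\label{bessel}
\Phi_\theta(r)=2e^{-\theta r/2}K_\theta(2e^{-r/2})
=\int_0^\infty v^{\theta-1}e^{-v}\,\PhiG(r+\log v)\,dv .
\end{equation}
If $\theta=w_--w_+>0$ and $\Phi=\Phi_\theta$, then $\partial_r^2\log G$ solves
\eqref{kp}. The Bessel function comes from the exact formulas of
\cite{IS13,BCFV15}. (The change of units $(t,x)\mapsto(2t,2x)$ turns the drifts
$w_\pm$ of \cite{BCFV15} into $2w_\pm$.)
\end{example}

Zhang \cite{Zha20} showed that the anti-derivative of the Baik--Rains
distribution \cite{BR00} gives a solution of KP. His proof is a computation with
Painlev\'e II. He also explains the result, not fully rigorously, by letting
$\theta\downarrow0$ and then $t\to\infty$ in Example \ref{ex2}. The
anti-derivative is already visible after the first limit, because
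$\Phi_0(r)\sim r$ as $r\to+\infty$. One may hope to improve on this scheme by
using a bounded function in place of $\Phi_0$, or other initial data. Quastel and
Remenik leave open whether their finite-time examples are part of a more general
fact \cite[Section 2]{QR22}.

The closest earlier work on this question is by Le Doussal \cite{LD20}. He wrote
KP as a system of equations for the cumulants of $Z$, and observed that the
Laplace transform for flat data violates it. He also proposed, by the replica
method, that a factorized overlap with the Bethe eigenfunctions is sufficient for
KP. We prove necessary conditions, and we allow both $Z_0$ and $\Phi$ to vary.

\begin{definition}
An \emph{observable} is a smooth function $\Phi:\R\to(0,\infty)$ for which there
is a nonempty open interval $J$ such that
\[
\sup_{r\in\R}e^{-\lambda r}|\Phi^{(k)}(r)|<\infty
\qquad\text{for all }k\ge0,\ \lambda\in J .
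\]
We write $\Phi\simeq\tilde\Phi$ if $\Phi(r)=a\tilde\Phi(r+b)$ for some $a>0$ and
$b\in\R$.
\end{definition}

No monotonicity and no expansion at $+\infty$ is assumed. The function $\PhiG$ is
an observable with $J=(0,\infty)$. By \eqref{bessel}, so is $\Phi_\theta$ for
every real $\theta$, with $J=(\max(0,-\theta),\infty)$.

\begin{definition}
We call $(Z_0,\Phi)$ a \emph{KP pair} if $U=\log G$ satisfies
\begin{equation}\label{hirota}
U_{tr}+\tfrac12U_{rr}^2+\tfrac1{12}U_{rrrr}+\tfrac14U_{xx}=0
\end{equation}
in the sense of distributions on $(0,\infty)\times\R^2$.
\end{definition}

In all cases below $G$ and its $r$-derivatives are finite and continuous, so
\eqref{hirota} makes sense. It is unaffected by replacing $\Phi$ with
$\tilde\Phi\simeq\Phi$, by translating $Z_0$, and by multiplying $Z_0$ by a
positive constant.

\begin{remark}\label{forms}
Equation \eqref{hirota} is Hirota's bilinear equation for $G$, divided by $G^2$,
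and its $r$-derivative is \eqref{kp}. Conversely, \eqref{kp} with any choice of
$\partial_r^{-1}$ implies that the left side of \eqref{hirota} is affine in $r$.
Suppose that $\Phi',\Phi''$ are bounded, and that as $r\to+\infty$ we have
$\Phi',\Phi''=o(\Phi)$ and either $\Phi\sim c$ or $\Phi\sim cr$, with $c>0$. Then
$U-\log\Phi$ and $U_{rr}$ tend to $0$ as $r\to+\infty$, so the affine function
vanishes. Thus \eqref{kp} and \eqref{hirota} are equivalent for such $\Phi$,
including $\PhiG$ and $\Phi_\theta$ with $\theta\ge0$. In particular Examples
\ref{ex1} and \ref{ex2} are KP pairs.
\end{remark}

Our main results are the following.

\begin{theorem}\label{thm1}
Let $X_+,X_-$ be independent L\'evy processes started at $0$, with
$\E e^{\lambda X_\pm(1)}<\infty$ for all $\lambda\in\R$. Let $\Phi$ be an
observable.
\begin{enumerate}
\item[(i)] Let $h_0(\pm x)=X_\pm(x)$ for $x\ge0$. Then $(e^{h_0}dx,\Phi)$ is a KP
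pair if and only if $h_0$ has the law \eqref{bm} for some $w_\pm\in\R$ and
$\Phi\simeq\Phi_{w_--w_+}$.
\item[(ii)] $(e^{X_+(x)}\mathbf 1_{x>0}\,dx,\Phi)$ is a KP pair if and only if
$X_+$ has the law of $B(x)+2wx$ for some $w\in\R$ and $\Phi\simeq\PhiG$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the stationary data $h_0=B$, part (i) says that KP holds with $\Phi_0$. This
justifies the passage of KP for $G$ through the first limit in \cite{Zha20}. It
also says that $\Phi_0$ is the only choice up to $\simeq$, so no bounded
observable works. The ``if'' part removes the restriction $w_->w_+$ from Example
\ref{ex2}.
\end{remark}

\begin{theorem}\label{thm2}
Let $Z_0$ be deterministic and let $\Phi$ be an observable. Then $(Z_0,\Phi)$ is
a KP pair if and only if $Z_0$ is a single point mass and $\Phi\simeq\PhiG$.
\end{theorem}

For the Laplace transform we can treat data with no independence structure.

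\begin{theorem}\label{thm3}
Suppose that $\E(\int e^{-ay^2}Z_0(dy))^2<\infty$ for all $a>0$, and that
$(Z_0,\PhiG)$ is a KP pair. Let $M_1=\E Z_0$ and $M_2=\E[Z_0\otimes Z_0]$. Then,
as distributions on $\R^2$ and with $\sgn0=0$,
\begin{equation}\label{cov}
\tfrac12(\partial_{x_2}-\partial_{x_1})(M_2-M_1\otimes M_1)+\sgn(x_2-x_1)\,M_2=0 .
\end{equation}
Consequently
\begin{equation}\label{lower}
\E\big[Z_0(\R)^2\big]\ \ge\ \iint e^{|x_1-x_2|}\,M_1(dx_1)M_1(dx_2).
\end{equation}
Both sides are finite and equal for the narrow wedge and for half-Brownian data
with $w<-1$.
\end{theorem}

Without the exponential, \eqref{lower} would be Jensen's inequality. So data that
are spread out can satisfy KP only if their total mass fluctuates strongly.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm3}:
\begin{enumerate}
\item[(a)] If the restrictions of $Z_0$ to two disjoint open intervals are
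uncorrelated, then one of the two intervals almost surely carries no mass.
\item[(b)] The law of the measure $Z_0$ is not translation invariant.
\end{enumerate}
\end{corollary}

We do not classify all random data; the spiked data show that there are further
KP pairs. The restrictions above concern the KPZ equation itself, and we claim
none for its large time limit.

Theorems \ref{thm1} and \ref{thm2} are proved by looking at small times, where KP
becomes a linear equation. Bessel's differential equation is the condition that
this linear equation holds across $x=0$. Deterministic data may be very rough, so
for them we add a blow-up argument. Theorem \ref{thm3} comes from a direct
computation of the second moment and unique continuation for the heat equation.

\section{Proof of Theorem \ref{thm1}}

Let $p_t(x)=(\pi t)^{-1/2}e^{-x^2/t}$. We rely on the following standard facts.

\begin{theorem}[\cite{BC95,ACQ11,MF14,AJRS22}]\label{green}
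The solution $Z$ is positive and continuous for $t>0$. For each $t>0$ there is a
positive stationary process $W_t$ of mean one, independent of $Z_0$, such that
for each fixed $x$
\[
Z(t,x)\overset{\mathrm{law}}=\int p_t(x-y)W_t(y)Z_0(dy).
\]
For all $T>0$ and $q\in\R$ we have $\sup_{t\le T}\E W_t(0)^q<\infty$. For $q\ge2$
and $t\le1$ we have $\|W_t(0)-1\|_q\le C_qt^{1/4}$. Finally,
\begin{equation}\label{WW}
\E W_t(y)W_t(y')=1+\int_0^\infty e^{\ell-(\ell^2+2\ell|y-y'|)/(2t)}\,d\ell .
\end{equation}
\end{theorem}

Here $W_t$ is the Green's function divided by the heat kernel, and its law does
not depend on $x$ by shear invariance. The bound $t^{1/4}$ follows from the chaos
expansion and hypercontractivity. The right side of \eqref{WW} is $\E e^L$, where
$L$ is the local time at $0$ of a standard Brownian bridge from $0$ to $y-y'$ in
time $t$.

In Theorems \ref{thm1} and \ref{thm2}, Jensen's inequality now shows that all
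positive and negative moments of $Z(t,x)$ are locally bounded. In Theorem
\ref{thm3}, $\PhiG$ and its derivatives are bounded. In each case $G$ and its
$r$-derivatives are therefore continuous.

We use the notation
\[
\varphi=\log\Phi,\qquad D=\partial_r^2+\partial_r,\qquad
\Lambda=\partial_t\partial_r+\tfrac14\partial_x^2,\qquad \Psi(z)=\Phi(r-\log z).
\]
For $\lambda\in J$ we have
\begin{equation}\label{psi}
|\Psi^{(k)}(z)|\le C_ke^{\lambda r}z^{-\lambda-k},\qquad
z^2\Psi''(z)=D\Phi(r-\log z).
\end{equation}
Two elementary facts about observables will be used repeatedly.
\begin{enumerate}
\item[(O1)] The transform $\hat\Phi(\lambda)=\int e^{-\lambda r}\Phi(r)dr$ is
finite and positive on $J$, and it turns $\partial_r$ into multiplication by
$\lambda$. Hence $\Phi$ solves no nontrivial homogeneous linear ODE with constant
coefficients.
\item[(O2)] If $D\varphi\equiv0$, then $\Phi\simeq\PhiG$. Indeed
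$\varphi=a-be^{-r}$, and the growth condition forces $b>0$.
\end{enumerate}

The first lemma gives the effect of the noise at small times. For a probability
measure $\nu$ put
\[
V_t(\nu)=\sqrt t\iint\Big(\int_0^\infty
e^{-\ell^2/2-\ell|y-y'|/\sqrt t}\,d\ell\Big)\nu(dy)\nu(dy').
\]
Then $V_t(\nu)\le\sqrt{\pi t/2}$. If $\nu$ is Gaussian with variance $t/2$, a
Gaussian integral gives $V_t(\nu)=\sqrt{2t/\pi}$.

\begin{lemma}\label{noise}
Fix $\lambda\in J$ and let $\Delta=\int W_t\,d\nu$. Uniformly in $\nu$, $r\in\R$
and $t\le1$,
\[
\E\,\Phi(r-\log\Delta-\tfrac t{12})
=\Phi(r)+\tfrac12V_t(\nu)\,D\Phi(r)+O(e^{\lambda r}t^{3/4}),
\]
and each $r$-derivative of the left side is $O(e^{\lambda r})$.
\end{lemma}

\begin{proof}
By Jensen's inequality every real moment of $\Delta$ is bounded, and
$\|\Delta-1\|_q\le C_qt^{1/4}$. This gives the bound on the derivatives, and shows
that dropping $t/12$ costs $O(e^{\lambda r}t)$. We have $\E\Delta=1$.
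Substituting $\ell\to\sqrt t\,\ell$ in \eqref{WW} gives
$\Var\Delta=V_t(\nu)+O(t)$. Now expand $\Psi(\Delta)$ to second order around $1$.
By \eqref{psi} the remainder is at most
$Ce^{\lambda r}|\Delta-1|^3(1+\Delta^{-\lambda-3})$.
\end{proof}

Next we see what KP says on small scales. If $U$ solves \eqref{hirota}, then
$U^\eps(t,x,r)=U(\eps^2t,a+\eps x,b+r)$ solves
\begin{equation}\label{scaled}
\Lambda U^\eps=-\eps^2\big(\tfrac12(U^\eps_{rr})^2+\tfrac1{12}U^\eps_{rrrr}\big).
\end{equation}
If $e^{H(t,x)}$ solves the heat equation, so that $H_t=\frac14(H_{xx}+H_x^2)$,
then for every smooth $f$
\begin{equation}\label{wave}
\Lambda[f(r-H)]=-\tfrac14H_{xx}\,(Df)(r-H).
\end{equation}

We now turn to L\'evy data. Sums over $\pm$ run over both signs in case (i), and
over $+$ only in case (ii). Let $2\sigma_\pm^2$ be the Gaussian variance of
$X_\pm$, let $\Pi_\pm$ be its L\'evy measure, and let
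$\beta_\pm=\log\E e^{X_\pm(1)}$. Define the following functions of $(t,x)$:
\[
N_\pm(y)=\int_y^\infty p_t(u\mp x)\,du,\qquad
A_\pm=\int_0^\infty N_\pm(y)\,dy,\qquad m=\sum_\pm N_\pm(0),\qquad v=V_t(\nu).
\]
Here $\nu$ has density $p_t(x-\cdot)/m$, on $\R$ in case (i) and on $(0,\infty)$
in case (ii). For $z>0$ and $0\le n\le z$ put
\[
\mathcal A_\pm(z,n)=\sigma_\pm^2n^2\Psi''(z)
+\int\big[\Psi(z+n(e^j-1))-\Psi(z)-n(e^j-1)\Psi'(z)\big]\Pi_\pm(dj).
\]
The point $z+n(e^j-1)$ lies between $z$ and $ze^j$. Hence \eqref{psi} and the
exponential moments give
\begin{equation}\label{Abound}
|\mathcal A_\pm(z,n)|+z|\partial_z\mathcal A_\pm(z,n)|
\le Ce^{\lambda r}n^2z^{-\lambda-2}.
\end{equation}

\begin{lemma}\label{levy}
As $\eps\to0$, $G(\eps^2t,\eps x,r)=\Psi(m)+\eps\,\Gamma(t,x,r)+o(\eps)$, where
\begin{equation}\label{Gamma}
\Gamma=\tfrac12v\,m^2\Psi''(m)+\sum_\pm\Big(\beta_\pm A_\pm\Psi'(m)
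+\int_0^\infty\mathcal A_\pm(m,N_\pm(y))\,dy\Big).
\end{equation}
On compact subsets of $(0,\infty)\times\R^2$ the error is uniformly $O(\eps)$,
and $U_{rr}(\eps^2t,\eps x,r)$ stays bounded.
\end{lemma}

\begin{proof}
Let $Y=\sum_\pm\int_0^\infty p_t(y\mp x)e^{X_\pm(\eps y)}dy$. Define $\tilde Y$ in
the same way with $e^{X_\pm}$ replaced by the martingales
$\mathcal E_\pm(y)=e^{X_\pm(y)-\beta_\pm y}$. By Jensen's inequality all real
moments of $Y$ and $\tilde Y$ stay bounded. Both variables tend to $m$ in
probability.

Given $X_\pm$, the variable $Z(\eps^2t,\eps x)$ has the law of
$Y\int W_{\eps^2t}(\eps y)\,\nu_\eps(dy)$, where $\nu_\eps$ is the probability
measure proportional to $e^{X_\pm(\eps|y|)}\nu(dy)$ on $\pm y>0$. The total
variation distance from $\nu_\eps$ to $\nu$ tends to $0$ in probability. So Lemma
\ref{noise} gives
\[
G(\eps^2t,\eps x,r)=\E\Psi(Y)+\tfrac\eps2\,v\,m^2\Psi''(m)+o(\eps).
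\]
Also $(Y-\tilde Y)/\eps\to\sum_\pm\beta_\pm A_\pm$ in $L^2$, and therefore
\[
\E\Psi(Y)=\E\Psi(\tilde Y)+\eps\sum_\pm\beta_\pm A_\pm\Psi'(m)+o(\eps).
\]
Let $\tilde Y_y$ be the conditional expectation of $\tilde Y$ given $X_\pm$ on
$[0,\eps y]$. Then $\tilde Y_0=m$,
\[
d\tilde Y_y=\sum_\pm N_\pm(y)\,d\mathcal E_\pm(\eps y),
\qquad \tilde Y_y\ge N_\pm(y)\mathcal E_\pm(\eps y).
\]
By Doob's inequality, $\sup_y\tilde Y_y$ and $\sup_y1/\tilde Y_y$ have bounded
moments. It\^o's formula and localization give
\[
\E\Psi(\tilde Y)=\Psi(m)+\eps\sum_\pm\int_0^\infty
\E\,\mathcal A_\pm\big(\tilde Y_y,N_\pm(y)\mathcal E_\pm(\eps y)\big)\,dy .
\]
By \eqref{Abound} the integrand is at most $CN_\pm(y)^2e^{Cy}$ in absolute value,
and it converges to $\mathcal A_\pm(m,N_\pm(y))$. This proves \eqref{Gamma}. All
the bounds used are locally uniform in $(t,x,r)$. In particular $G$ stays away
from $0$, while $G_r$ and $G_{rr}$ stay bounded by Lemma \ref{noise}.
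\end{proof}

Suppose now that we have a KP pair. Insert Lemma \ref{levy} into \eqref{scaled}
with $a=b=0$. The terms of order $1$, and then those of order $\eps$, give
\begin{equation}\label{orders}
\Lambda[\varphi(r-\log m)]=0,\qquad \Lambda\big[\Gamma/\Psi(m)\big]=0 .
\end{equation}

\medskip\noindent\textbf{Step 1: the data are Brownian.}
We let $x\to+\infty$ in the second equation. Write $\sigma,\Pi$ for
$\sigma_+,\Pi_+$. For $0\le n\le1$ put
\begin{align*}
\mathcal B(n)&=n\mathcal A_+(1,1)-\mathcal A_+(1,n)\\
&=\sigma^2n(1-n)\Psi''(1)
+\int\big[(1-n)\Psi(1)+n\Psi(e^j)-\Psi(1-n+ne^j)\big]\Pi(dj).
\end{align*}
The bracket is the error of a linear interpolation, so
$|\mathcal B(n)|\le Ce^{\lambda r}n(1-n)$. Let $n(u)=\int_u^\infty p_1$. Then
\[
N_+(y)=n\big((y-x)/\sqrt t\big),\qquad \int_\R n(1-n)\,du=(2\pi)^{-1/2}.
\]
As $x\to+\infty$, the quantities $1-m$, $A_-$ and $A_+-x$ decay like Gaussians,
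and $v\to\sqrt{2t/\pi}$. Using \eqref{Abound} to replace $m$ by $1$, we get,
locally uniformly in $(t,r)$,
\[
\frac{\Gamma}{\Psi(m)}
=x\,\frac{\mathcal A_+(1,1)+\beta_+\Psi'(1)}{\Phi(r)}
+\sqrt t\,\frac{\mathcal M(r)}{\Phi(r)}+o(1),\qquad
\mathcal M(r)=\frac{\Psi''(1)}{\sqrt{2\pi}}-\int_\R\mathcal B(n(u))\,du .
\]
The operator $\Lambda$ commutes with translations in $x$ and kills the first
term. Therefore $\Lambda[\sqrt t\,\mathcal M/\Phi]=0$, which means that
$\mathcal M=k\Phi$ for a constant $k$.

Apply the transform in (O1). It sends $\Psi(z)$ to $z^{-\lambda}\hat\Phi(\lambda)$.
So for $\lambda\in J$, with $n=n(u)$,
\begin{equation}\label{symbol}
\frac{1-\sigma^2}{\sqrt{2\pi}}\,\lambda(\lambda+1)
-\int_\R\!\int\big[1-n+ne^{-\lambda j}-(1-n+ne^j)^{-\lambda}\big]\Pi(dj)\,du=k .
\end{equation}
For $\lambda$ in a compact subset of $\mathbb C$ the bracket is at most
$Cn(1-n)(e^j-1)^2e^{C|j|}$ in modulus. The left side is thus entire, and
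\eqref{symbol} holds for all real $\lambda$.

By convexity the bracket is nonnegative for $\lambda\notin(-1,0)$. It grows
exponentially as $\lambda\to+\infty$ if $j<0$, and as $\lambda\to-\infty$ if
$j>0$. Dividing \eqref{symbol} by $\lambda^2$ and using Fatou's lemma, we find
$\Pi=0$. Then \eqref{symbol} forces $\sigma^2=1$. In case (i) the same holds for
$X_-$, by the symmetry $x\mapsto-x$.

\medskip\noindent\textbf{Step 2: the observable.}
In case (ii), $\log m$ is not affine in $x$. The first equation in \eqref{orders}
and \eqref{wave} give $D\varphi\equiv0$, so $\Phi\simeq\PhiG$ by (O2).

In case (i) we now know that $h_0$ has the law \eqref{bm}. Hence $m=1$,
$v=\sqrt{2t/\pi}$, $\beta_\pm=1\pm2w_\pm$ and $\mathcal A_\pm(1,n)=n^2D\Phi$. Let
$A=A_++A_-=\int|y|\,p_t(x-y)\,dy$. Then $A_+-A_-=x$, and
\[
\sum_\pm\int_0^\infty N_\pm^2\,dy=A-\int_\R N_+(1-N_+)\,dy=A-\sqrt{t/(2\pi)} .
\]
With $\theta=w_--w_+$, formula \eqref{Gamma} becomes
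\[
\frac\Gamma\Phi=A(t,x)R(r)-(w_++w_-)\,x\,\varphi'(r),
\qquad R=\frac{\Phi''+\theta\Phi'}{\Phi}.
\]
Since $A_t=\frac14A_{xx}=\frac12p_t(x)>0$, the second equation in \eqref{orders}
says that $R'+R=0$. So for some real $c$,
\[
\Phi''+\theta\Phi'=ce^{-r}\Phi .
\]
By (O1), $c\ne0$. Writing $\Phi=e^{-\theta r/2}f(z)$ with $z=2\sqrt{|c|}\,e^{-r/2}$
gives $(z\partial_z)^2f=(\theta^2+\sgn(c)z^2)f$. If $c<0$ this is Bessel's
equation, whose real solutions have zeros, contrary to $\Phi>0$. So $c>0$, and
$f$ is a combination of $K_\theta$ and $I_{|\theta|}$. The second function would
make $\Phi$ grow doubly exponentially as $r\to-\infty$. Hence
$\Phi\simeq\Phi_\theta$.

\medskip\noindent\textbf{Step 3: sufficiency.}
Case (ii) is Example \ref{ex1}, and case (i) with $w_->w_+$ is Example \ref{ex2}.
We reach the other drifts by analytic continuation in $w=(w_-,w_+)$. Let $G_w$ be
the function \eqref{G} for the data \eqref{bm} and $\Phi=\Phi_{w_--w_+}$. Fix
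$k\in\{0,1,2\}$. Put $F_0=0$, and for integers $L\ge1$ put
\[
\zeta_L=\int_{-L}^Lp_t(x-y)W_t(y)e^{B(y)}dy,\qquad
F_L=\Phi^{(k)}_{w_--w_+}\big(r-\log\zeta_L-\tfrac t{12}\big).
\]
For real $w$, dominated convergence and the Cameron--Martin formula on $[-L,L]$
give
\begin{equation}\label{series}
\partial_r^kG_w=\sum_{L\ge1}\E\Big[(F_L-F_{L-1})\,
e^{w_+B(L)-w_-B(-L)-(w_+^2+w_-^2)L}\Big].
\end{equation}

Let $w$ range over a compact subset of $\mathbb C^2$, and $(t,x,r)$ over a compact
subset of $(0,\infty)\times\R^2$. By \eqref{bessel}, $\Phi_\theta$ is entire in
$\theta$, and the bounds in \eqref{psi} hold uniformly for one large
$\lambda>0$. Thus $|F_1|\le C\zeta_1^{-\lambda}$, and for $L\ge2$
\[
|F_L-F_{L-1}|\le C(\zeta_L-\zeta_{L-1})\,\zeta_1^{-\lambda-1}.
\]
It follows that $\|F_L-F_{L-1}\|_2\le Ce^{-cL^2}$. The exponential in
\eqref{series} has $L^2$ norm at most $e^{CL}$. So \eqref{series} defines an
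entire function of $w$, locally bounded in all variables.

Near a real $w$, Cauchy's estimates keep $\operatorname{Re}G_w$ bounded below on
compact sets of $(t,x,r)$. Hence the left side of \eqref{hirota}, paired with a
fixed function in $C_c^\infty$, is real analytic in $w\in\R^2$. It vanishes for
$w_->w_+$, so it vanishes everywhere. \qed

\section{Proof of Theorem \ref{thm2}}

Sufficiency is Example \ref{ex1}. Suppose that $Z_0=\mu$ is deterministic and that
$(\mu,\Phi)$ is a KP pair. It is enough to prove that $D\varphi\equiv0$. Indeed,
then $\Phi\simeq\PhiG$ by (O2), and Corollary \ref{cor}(a), which is proved
independently in Section 4, shows that the support of $\mu$ is one point. We
therefore assume $D\varphi\not\equiv0$ and look for a contradiction.

Define
\begin{gather*}
H(t,x)=\log\int p_t(x-y)\mu(dy),\qquad
\nu_{t,x}(dy)=e^{-H(t,x)}p_t(x-y)\mu(dy),\\
V(t,x)=V_t(\nu_{t,x}),\qquad
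S(t,x)=\frac1t\int(y-x)^2\nu_{t,x}(dy)=\tfrac12+tH_t(t,x).
\end{gather*}
Let $Q=D\Phi/\Phi$. By Lemma \ref{noise}, as $t\to0$,
\begin{equation}\label{Uexp}
U=\varphi(r-H)+\tfrac12V\,Q(r-H)+O(t^{3/4}),\qquad U_{rr}=O(1),
\end{equation}
uniformly in $x$ and $r$ as long as $r-H$ stays bounded.

\medskip\noindent\textbf{Step 1: blow-ups.}
Call $(\eps,a)$ \emph{good} if $S(4\eps^2,a)\le1$. For a good pair, let $\rho$ be
the image of $\nu_{4\eps^2,a}$ under $y\mapsto(y-a)/\eps$. It lies in the weakly
compact set
\[
\mathcal K=\Big\{\text{probability measures }\rho:\ \int y^2\rho(dy)\le4\Big\}.
\]
For $\rho\in\mathcal K$ and $0<t<4$, define $H^\rho,V^\rho,S^\rho$ as above, with
$e^{y^2/4}\rho(dy)$ in place of $\mu$. For such $t$, the function
$p_t(x-y)e^{y^2/4}$ and its derivatives decay like Gaussians in $y$. So
$H^\rho$, its derivatives, $V^\rho$ and $S^\rho$ are jointly continuous on
$\mathcal K\times(0,4)\times\R$.

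For a good pair, $e^{y^2/4}\rho(dy)$ is a multiple of the image of $\mu$. Hence,
at the point $(\eps^2t,a+\eps x)$,
\[
H=H^\rho(t,x)+b,\qquad V=\eps V^\rho(t,x),\qquad S=S^\rho(t,x),
\]
where $b$ depends only on $(\eps,a)$. Fix $\chi\in C_c^\infty((0,4)\times\R)$ and
$\eta\in C_c^\infty(\R)$. The functions $\psi^\rho=\chi(t,x)\,\eta(r-H^\rho(t,x))$,
$\rho\in\mathcal K$, form a bounded set in $C_c^\infty$. Pair \eqref{scaled} with
$\psi^\rho$, and use \eqref{Uexp} and \eqref{wave}. Uniformly over good pairs,
this gives
\begin{equation}\label{tested}
\frac14\Big(\int\eta\,D\varphi\Big)\iint\chi H^\rho_{xx}
=\frac\eps2\iiint V^\rho\,Q(r-H^\rho)\,\Lambda\psi^\rho+O(\eps^{3/2}).
\end{equation}

\medskip\noindent\textbf{Step 2: goodness passes to smaller scales.}
Let $\rho$ be a limit point along good pairs with $\eps\to0$. Choose $\eta$ with
$\int\eta\,D\varphi\ne0$. Since $\chi$ is arbitrary, \eqref{tested} gives
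$H^\rho_{xx}=0$. By uniqueness of Laplace transforms,
$e^{y^2/4}\rho(dy)=Ce^{\alpha y}dy$ for some $\alpha$. So $\rho$ is Gaussian with
mean $2\alpha$ and variance $2$, and $\rho\in\mathcal K$ gives $\alpha^2\le\frac12$.
Every such limit point therefore satisfies
\begin{equation}\label{flat}
H^\rho_{xx}=0,\qquad V^\rho=\sqrt{2t/\pi},\qquad
S^\rho(1,0)=\tfrac12+\tfrac14\alpha^2\le\tfrac58 .
\end{equation}
For a good pair, $S(\eps^2,a)=S^\rho(1,0)$. By compactness of $\mathcal K$ there is
thus an $\eps_*>0$ with the following property: if $(\eps,a)$ is good and
$\eps\le\eps_*$, then $(\eps/2,a)$ is good.

\medskip\noindent\textbf{Step 3: an interval of good points.}
By the differentiation theorem for measures, $\mu$-almost every $a_0$ satisfies
$\liminf_{\delta\to0}\mu([a_0-\delta,a_0+\delta])/\delta>0$. For such a point,
$H(t,a_0)$ is bounded below as $t\to0$. If $S(t,a_0)\ge1$ for all small $t$, then
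$H_t\ge1/(2t)$ and $H(t,a_0)\to-\infty$, which is impossible. So
$S(4\eps_0^2,a_0)<1$ for some $\eps_0\le\eps_*$. By continuity, $(\eps_0,a)$ is good
for all $a$ in a compact interval $I$ of positive length. By Step 2, $(\eps_k,a)$
is good for all $a\in I$ and $k\ge0$, where $\eps_k=2^{-k}\eps_0$.

\medskip\noindent\textbf{Step 4: the next order.}
For $a\in I$ the difference
$H(\eps_{k+1}^2,a)-H(\eps_k^2,a)=H^\rho(\frac14,0)-H^\rho(1,0)$ is bounded, because
$\mathcal K$ is compact. So $H(\eps_k^2,a)=O(k)$ on $I$ as $k\to\infty$. Fix a
nonzero $\chi\ge0$. Since $H^\rho$ is uniformly bounded on the support of $\chi$,
\[
\bar H_k(a):=\iint\chi(t,x)H(\eps_k^2t,a+\eps_kx)\,dt\,dx=O(k)\qquad\text{on }I .
\]
The mean value theorem for second differences gives $a_k\in I$ with
$\bar H_k''(a_k)=O(k)$. For the good pair $(\eps_k,a_k)$ we then have
\[
\iint\chi H^\rho_{xx}=\eps_k^2\bar H_k''(a_k)=o(\eps_k).
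\]
Divide \eqref{tested} by $\eps_k$ and pass to a limit point $\rho$. By
\eqref{flat} and \eqref{wave}, for every $\eta$,
\[
0=\iiint\psi^\rho\,\Lambda\big[\sqrt t\,Q(r-H^\rho)\big]
=\Big(\iint\frac{\chi}{2\sqrt t}\Big)\int\eta\,Q' .
\]
So $Q$ is constant, that is, $\Phi''+\Phi'$ is a constant multiple of $\Phi$. This
contradicts (O1). \qed

\section{Direct Computation of the Second Moment}

In this section we prove Theorem \ref{thm3} and Corollary \ref{cor}. Let
$\Phi=\PhiG$, $s=e^{t/12-r}$ and $\kappa(t,x)=\Var Z(t,x)$. By Theorem
\ref{green}, $\E Z^2$ is locally bounded. As $r\to+\infty$,
\[
U=-s\,\E Z+\tfrac12s^2\kappa+o(s^2),\qquad U_{rr}=-s\,\E Z+O(s^2),
\]
and both errors are locally uniformly $O(s^2)$. Since $\E Z$ solves the heat
equation, the linear terms of \eqref{hirota} kill $s\,\E Z$. Replace $r$ by $r+L$
in \eqref{hirota}, multiply by $e^{2L}$ and let $L\to\infty$. We obtain
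\begin{equation}\label{cum}
\kappa_t-\tfrac18\kappa_{xx}-\tfrac12\E Z^2=0 .
\end{equation}
This is the second of the cumulant equations of \cite{LD20}. We now compute its
left side for general data.

Put $\bar x=(x_1+x_2)/2$, $y=x_2-x_1$ and $\mathcal C=M_2-M_1\otimes M_1$. Let
\[
g_t(y)=(2\pi t)^{-1/2}e^{-y^2/(2t)},\qquad
k_t(y)=g_t(y)+\int_0^\infty e^\ell g_t(y+\ell)\,d\ell .
\]
Then $p_t(x-x_1)p_t(x-x_2)=p_{t/2}(x-\bar x)g_t(y)$, and \eqref{WW} gives
\[
\E Z^2=\iint p_{t/2}(x-\bar x)\,k_t(|y|)\,dM_2,\qquad
(\E Z)^2=\iint p_{t/2}(x-\bar x)\,g_t(y)\,d(M_1\otimes M_1).
\]
The function $p_{t/2}$ is killed by $\partial_t-\frac18\partial_x^2$, and $g_t,k_t$
are killed by $\partial_t-\frac12\partial_y^2$. Integration by parts gives
$k_t'+k_t=g_t'$, and hence $k_t''-k_t=g_t''-g_t'$. Therefore
\begin{equation}\label{defect}
\kappa_t-\tfrac18\kappa_{xx}-\tfrac12\E Z^2
=\frac12\iint p_{t/2}(x-\bar x)\big[g_t''(y)\,d\mathcal C-g_t'(|y|)\,dM_2\big].
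\end{equation}
The moment assumption justifies all differentiations under the integral sign.

\begin{remark}
For deterministic data $\mu$ we have $\mathcal C=0$, and the right side of
\eqref{defect} equals
\[
\frac1{2t}\iint|x_1-x_2|\,p_t(x-x_1)p_t(x-x_2)\,\mu(dx_1)\mu(dx_2).
\]
So \eqref{cum} fails at every $(t,x)$ unless $\mu$ is a point mass.
\end{remark}

\noindent\textbf{Proof of \eqref{cov}.}
The left side of \eqref{cov} is the distribution
$T=\partial_y\mathcal C+\sgn(y)M_2$, which is odd in $y$. Its heat extension is
\[
\omega(t,x,u)=\iint p_{t/2}(x-\bar x)
\big[g_t'(u-y)\,d\mathcal C+\sgn(y)\,g_t(u-y)\,dM_2\big].
\]
This function is smooth, it is odd and entire in $u$, and it solves
$\omega_t=\frac18\omega_{xx}+\frac12\omega_{uu}$. Oddness gives $\omega(t,x,0)=0$.
By \eqref{cum} and \eqref{defect}, also $\omega_u(t,x,0)=0$. The heat equation then
shows inductively that every $u$-derivative of $\omega$ vanishes at $u=0$. So
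$\omega\equiv0$, and letting $t\to0$ gives $T=0$.

\medskip\noindent\textbf{Proof of \eqref{lower}.}
We may assume that $M_2(\R^2)=\E Z_0(\R)^2$ is finite. Then $M_1$ is finite too.
By a cutoff, \eqref{cov} can be paired with any bounded $C^1$ function $F(y)$ with
bounded derivative. This gives
\[
\iint F'(y)\,d(M_1\otimes M_1)=\iint\big(F'(y)-\sgn(y)F(y)\big)\,dM_2 .
\]
For $\delta>0$ let $F$ solve $F'=(1+|F|)(1-\delta|F|)$ with $F(0)=0$. It is odd,
increasing and bounded by $1/\delta$, and $F'-|F|\le1$. So the right side is at
most $M_2(\R^2)$. As $\delta\to0$ we have $F'(y)\to e^{|y|}$, and Fatou's lemma
gives \eqref{lower}.

Equality is clear for the narrow wedge. For half-Brownian data with $w<-1$, put
$b=-1-2w>1$. On positive arguments, $M_1$ and $M_2$ have densities $e^{-bx}$ and
$e^{-b(x_1+x_2)+2\min(x_1,x_2)}$. Both sides of \eqref{lower} then equal
$1/(b(b-1))$. This completes the proof of Theorem \ref{thm3}. \qed

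\medskip\noindent\textbf{Proof of Corollary \ref{cor}.}
(a) If $\mathcal C=0$ on $I\times I'$, where $I$ and $I'$ are disjoint open
intervals, then \eqref{cov} gives $M_2=0$ there. Hence
$M_1(I)M_1(I')=M_2(I\times I')=0$.

(b) If the law of $Z_0$ is translation invariant, then $M_1=c\,dx$ with $c>0$, and
$M_2=d\bar x\otimes\gamma(dy)$ for a locally finite measure $\gamma$. Equation
\eqref{cov} becomes $\gamma'=-\sgn(y)\gamma$. So $\gamma$ has a density, and this
density is $c'e^{-|y|}$. Then $c^2L^2\le\E Z_0([0,L])^2\le2c'L$ for all $L$, which
is false. \qed

\begin{thebibliography}{BCFV15}

\bibitem[ACQ11]{ACQ11} G. Amir, I. Corwin, and J. Quastel. Probability
distribution of the free energy of the continuum directed random polymer in $1+1$
dimensions. \emph{Comm. Pure Appl. Math.}, 64:466--537, 2011.

\bibitem[AJRS22]{AJRS22} T. Alberts, C. Janjigian, F. Rassoul-Agha, and
T. Sepp\"al\"ainen. The Green's function of the parabolic Anderson model and the
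continuum directed polymer. arXiv:2208.11255.

\bibitem[BC95]{BC95} L. Bertini and N. Cancrini. The stochastic heat equation:
Feynman--Kac formula and intermittence. \emph{J. Stat. Phys.}, 78:1377--1401, 1995.

\bibitem[BCF14]{BCF14} A. Borodin, I. Corwin, and P. Ferrari. Free energy
fluctuations for directed polymers in random media in $1+1$ dimension.
\emph{Comm. Pure Appl. Math.}, 67:1129--1214, 2014.

\bibitem[BCFV15]{BCFV15} A. Borodin, I. Corwin, P. Ferrari, and B. Vet\H{o}. Height
fluctuations for the stationary KPZ equation. \emph{Math. Phys. Anal. Geom.},
18:20, 2015.

\bibitem[BR00]{BR00} J. Baik and E. Rains. Limiting distributions for a
polynuclear growth model with external sources. \emph{J. Stat. Phys.},
100:523--541, 2000.

\bibitem[IS13]{IS13} T. Imamura and T. Sasamoto. Stationary correlations for the
1D KPZ equation. \emph{J. Stat. Phys.}, 150:908--939, 2013.

\bibitem[LD20]{LD20} P. Le Doussal. Large deviations for the KPZ equation from the
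KP equation. \emph{J. Stat. Mech.}, 043201, 2020. arXiv:1910.03671.

\bibitem[MF14]{MF14} G. Moreno Flores. On the (strict) positivity of solutions of
the stochastic heat equation. \emph{Ann. Probab.}, 42:1635--1643, 2014.

\bibitem[QR22]{QR22} J. Quastel and D. Remenik. KP governs random growth off a
one dimensional substrate. \emph{Forum Math. Pi}, 10:e10, 2022. We follow the
numbering of arXiv:1908.10353, version dated September 10, 2020, where the
finite-time results are Examples 2.1--2.3.

\bibitem[QRo26]{QRo26} J. Quastel and C. A. Rodriguez. Airy path integral
representation for the Kadomtsev--Petviashvili equation. arXiv:2611.31500.

\bibitem[Zha20]{Zha20} X. Zhang. A system of PDEs for the Baik--Rains
distribution. arXiv:2010.09779.

\end{thebibliography}
\end{document}
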